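# HIDDEN PATH COUPLING AT THE TRAINING OPTIMUM: SHARP LOWER BOUNDS FROM THE SOFTMAX BOTTLENECK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two reveal schedules can give a masked diffusion model the same training objective and different output distributions. We ask how much of this gap survives optimal training with uniform masks. We prove that excess risk $R$ allows total variation at most $1-e^{-R}$, and that the softmax output layer alone can force this value. Fix $L>0$ and $k\ge1$. For infinitely many lengths $d$, and every output width $r$ and vocabulary size $V$ with $d\le r\le V/d^5$, we construct data whose optimal excess risk is $L+o(1)$. We also construct two schedules that have the uniform local prediction frequencies and share all path moments through degree $k$. For every width-$r$ predictor within $o(1)$ of the optimal risk, the first schedule generates the data distribution up to $o(1)$ error, while the two outputs are at distance $1-e^{-L}+o(1)$. For $k=1$, the second schedule is the usual uniform one. Finally, when $r\ge5$ and both $d$ and $V/r$ are large, requiring zero gap between all frequency-matched schedules raises the optimal risk by $\Theta(d\log(V/r))$ on worst-case data.

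## 1 INTRODUCTION

A masked diffusion model learns to predict one hidden token from the visible ones. It generates by chaining such predictions along a random reveal order. The loss depends on the law of that order only through the frequency of each prediction problem. Anonymous (2027) showed that the output can depend on more, and called the remaining information *hidden path coupling*.

That work also shows that training can create sensitivity to the coupling. Its explicit example is a two-parameter model, trained with a nonuniform schedule, whose gap approaches $4/27$. For symmetric masking it gives a local criterion and a Transformer experiment. It then proposes two controls: the gap is at most the excess risk, and matching higher path moments suppresses it near compatible predictions. This leaves open whether a sufficiently expressive network, trained well with uniform masks, would remove the effect.

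We show that it need not. Our only architectural assumption is a final linear layer of width $r$ followed by a softmax. The features entering this layer may be arbitrary functions of the context. On suitable data, every near-optimal predictor has essentially the largest gap that its risk permits.

**Contributions.**

(i) **We find the optimal bound on the gap in terms of risk.** Excess risk $R$ implies a gap of at most $1-e^{-R}$. This sharpens the earlier bound $\min\{1,R\}$.

(ii) **We construct data on which training forces that bound to be attained.** For $d\le r\le V/d^5$, along a sequence of lengths $d$, every predictor with vanishing optimization error attains it asymptotically. The learned gap therefore rises from $4/27$ to any value below one, under uniform masking. Matching any fixed number of path moments does not reduce it.

(iii) **We determine the order of the cost of removing the gap.** For $r\ge5$ and large $d$ and $V/r$, the worst-case cost is $\Theta(d\log(V/r))$ nats. On the hard data, a predictor that pays only a small fraction of this cost has two frequency-matched schedules whose expected log likelihoods differ by the same order.

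## 2 BACKGROUND AND MOTIVATION

Earlier work explains why a trained model may prefer some orders. A narrow softmax cannot represent arbitrary conditionals (Yang et al., 2018; Ganea et al., 2019). Some infilling problems are computationally hard (Kim et al., 2025), and incompatible conditionals make the output depend on the order (Kim, 2026). Closest in its model class is the result of Yang et al. (2026), who give Markov chains on which a shared softmax head has strictly smaller loss in chain order than in random order. That comparison changes the frequencies of the prediction problems. We hold all those frequencies fixed.

We use the interface of Anonymous (2027). A predictor $q$ supplies a law $q_i(\cdot\mid x_S)$ on $[V]$ for each *edge* $(S,i)$, where $S\subset[d]$ and $i\notin S$. A *schedule* $\rho$ is a law on orders, independent of token values. The output laws are

$$Q^q_\pi(x)=\prod_{t=1}^d q_{\pi_t}(x_{\pi_t}\mid x_{\pi_{<t}}),\qquad Q^q_\rho=\sum_\pi\rho(\pi)Q^q_\pi .$$

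For a set $A$ of edges, the *path moment* $H_A(\rho)$ is the probability that the order uses every edge in $A$. The vector $\Phi_k(\rho)$ collects these moments for $|A|\le k$, and $T\rho$ collects the single-edge frequencies. Put

$$\mathrm{Gap}_T(q)=\max_{T\rho=T\sigma}\mathrm{TV}(Q^q_\rho,Q^q_\sigma).$$

Let $\upsilon$ be the uniform schedule. For data $\mu$, the excess risk is

$$R(q)=\mathbb E_{\pi\sim\upsilon}\,\mathrm{KL}(\mu\,\|\,Q^q_\pi).$$

This is the standard masked diffusion objective minus the entropy of $\mu$ (Hoogeboom et al., 2022; Ou et al., 2025). Logarithms are natural.

**Definition 1 (Output width).** A *head of width $r$* is a family $\mathcal H=\{\mathrm{softmax}(b+Wh):h\in\mathbb R^r\}$, with $W\in\mathbb R^{V\times r}$ and $b\in\mathbb R^V$. A predictor has *width $r$* if all its conditionals lie in one such head. Write $R_r^*$ for the infimum of $R(q)$ over these predictors, with both the head and the features free.

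For $r\ge V-1$ and full-support data, the optimal predictor consists of the true conditionals and has zero gap. Our question concerns narrower heads.

## 3 HOW LARGE A GAP THE RISK ALLOWS

How far apart can frequency-matched schedules be at a given risk? Their outputs share a component whose mass the risk controls.

**Proposition 2 (Risk curve).** If $T\rho=T\sigma$, then for all $q$ and $\mu$,

$$\mathrm{TV}(Q^q_\rho,Q^q_\sigma)\le 1-\exp\Big(-\sum_\pi\rho(\pi)\,\mathrm{KL}(\mu\|Q^q_\pi)\Big).$$

In particular, the gap is at most $1-e^{-R(q)}$ when $T\rho=T\sigma=T\upsilon$.

*Proof.* The geometric mean

$$G(x)=\prod_\pi Q^q_\pi(x)^{\rho(\pi)}=\prod_{(S,i)}q_i(x_i\mid x_S)^{(T\rho)_{S,i}}$$

is the same for both schedules. The arithmetic–geometric mean inequality gives $Q^q_\rho,Q^q_\sigma\ge G$. Hence, by Jensen's inequality,

$$1-\mathrm{TV}(Q^q_\rho,Q^q_\sigma)\ge\sum_xG(x)\ge\mathbb E_\mu[G/\mu]\ge\exp\mathbb E_\mu\log(G/\mu).\qquad\square$$

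Anonymous (2027, Theorem 25) proves the linear bound and its sharpness at zero risk, using a prescribed predictor. We next show that the whole curve is attained when training chooses the predictor.

## 4 WHEN TRAINING FORCES THE LARGEST GAP

**Theorem 3 (The optimum attains the risk curve).** Fix $L>0$ and an integer $k\ge1$. For infinitely many $d$ there are schedules $\rho,\sigma$ and a number $\varepsilon=O_{L,k}(d^{-1/(12k+12)})$ such that

$$T\rho=T\sigma=T\upsilon,\qquad \Phi_k(\rho)=\Phi_k(\sigma),\qquad \mathrm{TV}(\sigma,\upsilon)\le\varepsilon,$$

with $\sigma=\upsilon$ when $k=1$, and the following holds. Whenever $d\le r\le V/d^5$, there is a distribution $\mu$ on $[V]^d$ with $|R_r^*-L|\le\varepsilon$ for which **every** width-$r$ predictor with $R(q)\le R_r^*+\delta$ satisfies

$$\mathrm{TV}(Q^q_\rho,\mu)\le\sqrt{\delta/2}+\varepsilon, \tag{1}$$

$$1-e^{-L}-\sqrt{2\delta}-\varepsilon\;\le\;\mathrm{TV}(Q^q_\rho,Q^q_\sigma)\;\le\;1-e^{-L}+\delta+\varepsilon. \tag{2}$$

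The data distribution can be taken to have full support.

Take $L$ large, $k=1$ and $\delta$ small. The ordinary uniform sampler then produces a law nearly disjoint from the data. With the same predictor and exactly the same local prediction frequencies, $\rho$ reproduces the data almost perfectly.

Small $L$ is also informative. The gap remains of first order in the risk for every fixed $k$. Thus small risk cannot replace the uniform closeness assumption in the higher-order bounds of Anonymous (2027, Section 6.1).

**The mechanism.** The data consist of a repeated key and many blocks of secret shares. Every conditional on a typical order is representable, except at the step that completes a block's secret. If that step reveals a specially marked position, the valid tokens form a large subset scrambled by the key. No narrow head can locate this subset, so an accurate predictor assigns a little mass to invalid tokens.

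The uniform schedule spreads these hard steps over almost all orders, and the errors accumulate. The schedule $\rho$ gathers them on a small fraction of orders. Since the edge frequencies are unchanged, the training loss cannot tell the difference.

The main difficulty is to exclude all near-optimal predictors, including those that use the mask as a source of randomness. Appendix A shows that a predictor pays at a hard step both the unavoidable loss and, up to a small error, its divergence from the uniform prediction. Appendix B turns this into control of its samples.

The sharing scheme is due to Shamir (1979). Codes and secret sharing also appear in other lower bounds for masked prediction (Chen et al., 2026; *Joint Coding from Masked Predictions*, 2026). Matching moments by rare large values is a standard device in minimax theory (Wu & Yang, 2016).

## 5 WHAT INSENSITIVITY COSTS

Could a regularizer remove the gap by accepting a worse loss? Total variation alone is easy to suppress. Add a new symbol, emit it with probability $1-e^{-\delta}$ at the first step, and repeat it whenever it is visible. This costs $\delta$ nats and multiplies every gap by $e^{-\delta}$, while preserving all likelihood ratios between schedules on the data. We therefore measure those ratios directly.

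A *tail switch* consists of orders $a,a'$ of a set $S$ and orders $b,b'$ of its complement. Its two sides have equal edge frequencies, which need not be the uniform ones. Their outputs are

$$P^+=\tfrac12(Q^q_{ab}+Q^q_{a'b'}),\qquad P^-=\tfrac12(Q^q_{ab'}+Q^q_{a'b}).$$

Let $\Lambda(q)$ be the maximum of $\mathbb E_\mu\log(P^+/P^-)$ over tail switches. It vanishes if $\mathrm{Gap}_T(q)=0$.

**Theorem 4 (Cost of insensitivity).** There are absolute constants $c,C>0$ such that, for $d\ge C$ and $5\le r\le V/C$, some distribution $\mu$ on $[V]^d$ satisfies

$$R(q)+\Lambda(q)\ge R_r^*+c\,d\log(V/r) \tag{3}$$

for every width-$r$ predictor. Conversely, for every $\mu$, $r\le V$ and $\varepsilon>0$, some width-$r$ predictor has $\mathrm{Gap}_T(q)=0$ and $R(q)\le d\log\lceil V/r\rceil+\varepsilon$.

In the first range of parameters, the worst-case increase in optimal risk caused by imposing $\mathrm{Gap}_T=0$ is therefore $\Theta(d\log(V/r))$. Zero gap is strictly weaker than compatibility with one joint law (Anonymous, 2027, Appendix C.5). The lower bound applies to this weaker requirement, while the upper bound uses a compatible predictor. Appendix C proves both.

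## 6 CONCLUSION

A narrow softmax can force the largest hidden-coupling gap allowed by the training risk, even with uniform masks and unrestricted features. Matching a fixed number of path moments does not help in the worst case, and eliminating the gap can cost $\Omega(\log(V/r))$ nats per token. These are statements about constructed data and a single softmax layer. The exponents are not optimized, and the results do not quantify the effect for existing language models.

## A CONDITIONALS THAT A NARROW HEAD CANNOT FOLLOW

Let $K\ge2$ and $NK\le V$. Identify $\mathcal A=[N]\times\mathbb Z_K$ with a subset of $[V]$, and let $u$ be uniform on $\mathcal A$. Given a table $g:[N]^2\to\mathbb Z_K$, a key $y\in[N]$ and a nonempty $B\subseteq\mathbb Z_K$, let $P_{y,B}$ be uniform on

$$\{(v,z)\in\mathcal A:z-g(v,y)\in B\}.$$

For a head $\mathcal H$, define

$$\Delta_y=\max_{p\in\mathcal H,\;B,\;t\in\mathbb R}\big[P_{y,B}\{p>t\}-u\{p>t\}\big]\ge0.$$

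The maximum exists because there are finitely many level sets.

### A.1 One table defeats all heads

We follow the sign-pattern counting method of Alon et al. (1985). Warren's theorem (1968) states that $\kappa\ge\nu$ real polynomials of degree at most $D$ in $\nu$ variables realize at most $(4eD\kappa/\nu)^\nu$ sign patterns without zeros.

**Lemma 5 (Hard table).** If $N\ge4r$, there is a table $g$ such that every head of width $r$ satisfies

$$\frac1N\sum_y\Delta_y\le\Delta:=3\sqrt K\,(r/N)^{1/4}.$$

*Proof.* Choose a level set $A_y\subseteq\mathcal A$ for each key, all from one head. Then

$$A_y=\{x\in\mathcal A:b_x+\langle W_x,h_y\rangle-t_y>0\}$$

for some $h_y,t_y$. Raising $t_y$ slightly removes zeros without changing the set.

These are $\kappa=N^2K$ quadratic polynomials in $\nu=(r+1)(NK+N)$ variables. We have $\nu\le4rNK\le\kappa$ and $\kappa/\nu\le N/r$. Thus at most $(8eN/r)^{4rNK}$ tuples $(A_y)_y$ arise over all heads. Including the at most $2^{NK}$ tuples $(B_y)_y$, the logarithm of the number of choices is at most

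$$5rNK\log(8eN/r)\le15N^2K\sqrt{r/N}.$$

Here we used $\log(8et)\le3\sqrt t$ for $t\ge4$.

Draw the entries of $g$ independently and uniformly. For fixed tuples,

$$\frac1N\sum_yP_{y,B_y}(A_y)=\frac1{N^2}\sum_{v,y}\frac{|\{z\in g(v,y)+B_y:(v,z)\in A_y\}|}{|B_y|}.$$

This averages $N^2$ independent variables in $[0,1]$ and has mean $N^{-1}\sum_yu(A_y)$. By Hoeffding's inequality (1963), it exceeds its mean by more than $\Delta$ with probability at most $\exp(-18N^2K\sqrt{r/N})$. A union bound finishes the proof. $\square$

### A.2 Loss and affinity at one step

**Lemma 6 (One-step bounds).** Let $p\in\mathcal H$, $P=P_{y,B}$ and $\beta=|B|/K$. For $0<\eta\le1/2$, put $\tilde p=(1-\eta)p+\eta u$. Then

$$\mathrm{KL}(P\|p)\ge\log(1/\beta)+\mathrm{KL}(u\|\tilde p)-\big[2\eta+\eta/\beta+2\Delta_y\log(1/\eta)\big]. \tag{4}$$

If $|B|=1$, then also

$$\sum_x\sqrt{P(x)p(x)}\le(2+K\Delta_y)/\sqrt K. \tag{5}$$

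*Proof.* On $\mathcal A$, write $w=NKp$ and $\tilde w=(1-\eta)w+\eta$. Both have $u$-mean at most one, hence $P$-mean at most $1/\beta$. Let $F$ be a continuous nondecreasing function of $w$ whose range has length at most $J$. Integrating over its level sets gives

$$\mathbb E_PF\le\mathbb E_uF+J\Delta_y.$$

For (4), take $F=\min\{\log\tilde w,\log(1/\eta)\}$ and $J=2\log(1/\eta)$. Pointwise,

$$\log w\le2\eta+\log\tilde w\le2\eta+F+\eta\tilde w.$$

Now use $\mathrm{KL}(P\|p)=\log(1/\beta)-\mathbb E_P\log w$ and $\mathbb E_uF\le-\mathrm{KL}(u\|\tilde p)$.

For (5), take $F=\min\{\sqrt w,K\}$ and $J=K$. The left side equals $K^{-1/2}\mathbb E_P\sqrt w$. The bound follows from $\sqrt w\le F+w/K$, $\mathbb E_uF\le1$ and $\mathbb E_Pw\le K$. $\square$

## B PROOF OF THE FORCED GAP

Implied constants in this appendix depend only on $L$ and $k$.

### B.1 The data

For a sufficiently large integer $m$, set

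$$n=2m^{k+1},\qquad \omega=m/n,\qquad M=n^5,\qquad d=(n+1)M.$$

Choose a prime $K\in(M,2M]$. Let $N$ be the largest power of $K$ with $NK\le V$, and identify $[N]$ with a vector space over $\mathbb F_K$. Since $N>V/K^2$ and $V/r\ge d^5\ge n^{30}$, Lemma 5 applies and gives a table with

$$\Delta\le3K(r/V)^{1/4}\le6n^{-5/2}.$$

Choose $B\subset\mathbb F_K$ omitting $\lceil LK/m\rceil$ elements. Put $\theta=1-|B|/K$ and $\ell=-\log(1-\theta)$. Both equal $L/m+O(m^{-2})$.

Split the positions into blocks $0,\dots,n$ of size $M$. All positions in block $0$ hold the same uniform token of $\mathcal A$. Its first component is the key $Y$.

In block $j\ge1$, label the positions by distinct nonzero elements of $\mathbb F_K$, and *mark* $\omega M$ of them. Set

$$s_j=\lfloor(j+\tfrac12)M/(n+1)\rfloor.$$

Independently draw polynomials $\varphi_j,\psi_j$ of degree less than $s_j$. The first is uniform with coefficients in $[N]$. The second is uniform over $\mathbb F_K$ subject to $\psi_j(0)\in B$. The position labelled $t$ holds

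$$\big(\varphi_j(t),\ \psi_j(t)+\mathbf 1\{t\text{ marked}\}\,g(\varphi_j(t),Y)\big).$$

This defines $\mu$. Given the key, the blocks are independent and each token determines $(\varphi_j(t),\psi_j(t))$. Interpolation gives three cases for the next token in block $j$ when the key is visible.

- With fewer than $s_j-1$ tokens of the block visible, its law is $u$.
- With at least $s_j$ visible, it is determined.
- With exactly $s_j-1$ visible, $\varphi_j(t)$ is uniform and $\psi_j(t)$ is an invertible affine function of $\psi_j(0)$. Hence $\psi_j(t)$ is independently uniform on a set $B'$ of size $|B|$ determined by the context.

Call an edge *hard* if it is in the third case and its target is marked. Its true conditional is $P_{Y,B'}$. Every order contains at most $n$ hard edges.

### B.2 A reference predictor

Define $q^\circ$ as follows. Once the key is visible, it predicts $u$ on hard edges and the true conditional elsewhere. Before that, it predicts $u$ in block $0$. In other blocks it predicts the first component from that block's visible first components, and the second uniformly. On contexts of $\mu$-probability zero it predicts $u$.

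Each conditional is a product law on $[N]\times\mathbb F_K$ whose first factor is uniform or a point mass. All such laws are limits from one head of width $K+2\le d\le r$. To see this, take $b=0$, give $(v,z)$ the row

$$(\cos(2\pi v/N),\ \sin(2\pi v/N),\ e_z),$$

where $e_z$ is the $z$-th basis vector of $\mathbb R^K$, and give the other symbols zero rows. The first two features select $v$ or leave it uniform. The remaining features set the law of $z$ and suppress symbols outside $\mathcal A$. There are finitely many contexts, so $R_r^*\le R(q^\circ)$.

Write $Q^\circ$ for $Q^{q^\circ}$. On $\Omega=\operatorname{supp}\mu$, we have $\mu(x)\le(NK)^{-1}\prod_jN^{-s_j}$. Under $q^\circ$, each of the first $s_j$ tokens revealed in block $j$ has probability at least $1/(NK)$, and each later token has probability at least $1/K$. Hence every order satisfies

$$\mathrm{KL}(\mu\|Q^\circ_\pi)\le d\log K. \tag{6}$$

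### B.3 Recoupling the hard steps

Give the positions independent uniform clocks in $[0,n+1)$, and let $D_j$ contain those with clocks in $[j,j+1)$. Given $D=(D_0,\dots,D_n)$, the uniform schedule concatenates independent uniform orders of these segments.

Call $D$ *regular* if $D_0$ meets block $0$ and, for every $j\ge1$:

- the $s_j$-th revealed position of block $j$ falls in $D_j$;
- the marked fraction $\omega_j$ among the block-$j$ positions in $D_j$ satisfies $|\omega_j/\omega-1|\le1/m$.

These conditions depend only on $D$. They are determined by $3n+1$ binomial counts: the key positions in $D_0$ and, for each block $j\ge1$, its positions before $D_j$, its positions in $D_j$, and its marked positions in $D_j$.

All conditions hold if each count is within $n^3/10$ of its mean. Indeed, the threshold margins have order $n^4$, and the marked count has mean $mn^4/(n+1)$. Hoeffding's inequality gives

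$$\Pr\{D\text{ irregular}\}\le8ne^{-n/50}. \tag{7}$$

For regular $D$, let $I_j$ indicate that block $j$ contributes a hard edge. Given $D$, it depends only on the order of $D_j$ and has mean $\omega_j$.

For $0\le\xi\le m^k$, define a schedule $\rho_\xi$. Draw $D$ as above and order its segments independently. Order $D_0$ uniformly, and do the same for all segments if $D$ is irregular. Otherwise, for $j\ge1$, order $D_j$ uniformly conditional on $I_j=1$ with probability $\xi\omega_j$, and uniformly conditional on $I_j=0$ with the remaining probability. This is valid because $\xi\omega_j\le2m^k\omega=1$. Note that $\rho_1=\upsilon$.

Given $D$, each segment law is affine in $\xi$. The use of an edge $(S,i)$ depends only on the order of the segment containing $i$. Therefore

$$H_A(\rho_\xi)\text{ is a polynomial in }\xi\text{ of degree at most }|A|. \tag{8}$$

**Lemma 7 (Mixing laws).** There are probability laws $\alpha,\alpha'$ on $[0,m^k]$ with mean one and equal moments through degree $k$, such that $\alpha\{0\}$ and $\alpha'\{1\}$ are both $1-O(1/m)$. For $k=1$, $\alpha'$ is the point mass at one.

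*Proof.* Take nodes $x_0=0$ and $x_i=m^i$ for $1\le i\le k$. Lagrange interpolation gives $F(1)=\sum_ic_iF(x_i)$ for polynomials $F$ of degree at most $k$, where

$$c_0=\prod_{j=1}^k(1-m^{-j}),\qquad c_i=m^{-i}\prod_{1\le j\le k,\ j\ne i}\frac{1-m^j}{m^i-m^j}\quad(i\ge1).$$

Factors with $j>i$ are $1+O(1/m)$, and factors with $j<i$ are $O(1/m)$. Thus $c_0=1-O(1/m)$, $c_1>0$, and $x_i|c_i|=O(1/m)$ for $i\ge2$.

Form one measure with mass $c_i$ at each node having $c_i>0$. Form another with mass one at $1$ and mass $|c_i|$ at each node having $c_i<0$. Their moments agree through degree $k$. The second measure shows that their common mass $m_0$ and first moment $m_1$ satisfy $1\le m_0\le m_1=1+O(1/m)$. Add mass $m_1-m_0$ at zero to both, and divide by $m_1$. $\square$

Let $\rho$ and $\sigma$ be the mixtures of $\rho_\xi$ under $\alpha$ and $\alpha'$. By (8), they have equal $\Phi_k$ and uniform edge frequencies. Also $\mathrm{TV}(\sigma,\upsilon)=O(1/m)$, with $\sigma=\upsilon$ when $k=1$. Since both mixing laws have mean one, each individual segment remains uniformly ordered given $D$.

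### B.4 Accounting for the loss

For regular $D$, the reference predictor is exact on every non-hard edge of the order. This includes the steps up to the first key token. Segment $D_0$ contains at most $s_j-1$ tokens of block $j$, and these are uniform and independent of the key.

On a hard edge, $q^\circ$ gives each valid token $1-\theta$ times its true probability. Consequently,

$$Q^\circ_\pi(x)=(1-\theta)^{\sum_jI_j}\mu(x)\qquad(x\in\Omega). \tag{9}$$

The same calculation shows that each prefix of positive $\mu$-probability has $Q^\circ_\pi$-probability at most its $\mu$-probability.

Since $n\omega=m$, equation (7) gives

$$\mathbb E_\upsilon\Big[\mathbf 1_{\rm reg}\,\ell\sum_jI_j\Big]=L+O(1/m).$$

Together with (6) and (9), this proves $R_r^*\le L+O(1/m)$.

Now let $q$ be any width-$r$ predictor, and put $\eta=n^{-2}$. Define $\tilde q$ by replacing $q$ with $(1-\eta)q+\eta u$ on hard edges only. Coupling the two samplers shows that their outputs differ by at most $n\eta=1/n$ in total variation, for every order. Set

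$$C_\pi=\sum_{(S,i)\text{ on }\pi}\mathbb E_\mu\,\mathrm{KL}\big(q^\circ_i(\cdot\mid X_S)\,\|\,\tilde q_i(\cdot\mid X_S)\big).$$

Apply the chain rule to $\mathrm{KL}(\mu\|Q^q_\pi)$ and use (4) on each hard edge. The key is uniform, so the bracket in (4) has expectation $O(n^{-2})$. For regular $D$ we obtain

$$\mathrm{KL}(\mu\|Q^q_\pi)\ge\ell\sum_jI_j+C_\pi-O(1/n).$$

Irregular orders contribute nonnegative risk. Therefore

$$R(q)\ge L+\mathbb E_\upsilon[\mathbf 1_{\rm reg}C_\pi]-O(1/m).$$

It follows that $R_r^*=L+O(1/m)$. Given $D$, the quantity $C_\pi$ is a sum of functions of individual segment orders, whose laws are the same under $\upsilon,\rho,\sigma$. Hence $R(q)\le R_r^*+\delta$ implies

$$\mathbb E_\tau[\mathbf 1_{\rm reg}C_\pi]\le\delta+O(1/m),\qquad\tau\in\{\rho,\sigma\}. \tag{10}$$

### B.5 From loss to generated samples

The risk concerns data contexts, whereas a sampler can leave them. We therefore stop each sampler as soon as its revealed values have $\mu$-probability zero. A bar over an output law will mean that all assignments outside $\Omega$ are merged into one outcome. The stopped trajectory determines this merged output.

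Fix a regular $D$ and a corresponding order $\pi$. Apply the KL chain rule to the stopped trajectories of $q^\circ$ and $\tilde q$. Before stopping, each context has probability under $q^\circ$ at most its $\mu$-probability. Data processing thus gives

$$\mathrm{KL}(\bar Q^\circ_\pi\,\|\,\bar Q^{\tilde q}_\pi)\le C_\pi.$$

By Pinsker's inequality,

$$\mathrm{TV}(\bar Q^\circ_\pi,\bar Q^q_\pi)\le\sqrt{C_\pi/2}+1/n.$$

Averaging with (7), (10) and Jensen's inequality yields

$$\mathrm{TV}(\bar Q^\circ_\tau,\bar Q^q_\tau)\le\sqrt{\delta/2}+O(m^{-1/2}),\qquad\tau\in\{\rho,\sigma\}. \tag{11}$$

Under $\rho$, with probability $1-O(1/m)$ we have $\xi=0$ and regular $D$. There are then no hard edges, so $Q^\circ_\pi=\mu$. Merging outcomes outside $\Omega$ does not change distance to $\mu$. Thus (11) proves (1).

Under $\sigma$, with probability $1-O(1/m)$ we have $\xi=1$ and regular $D$. Given this event and $D$, equation (9) shows that the reference sampler lands in $\Omega$ with probability

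$$\prod_j(1-\theta\omega_j)=e^{-L}+O(1/m).$$

Consequently,

$$Q^q_\rho(\Omega)-Q^q_\sigma(\Omega)\ge1-e^{-L}-\sqrt{2\delta}-O(m^{-1/2}).$$

This is the lower bound in (2). Proposition 2 gives the upper bound. Since $d=\Theta(m^{6k+6})$, the errors have the stated size.

**Full support.** Mix $\mu$ with the uniform law on $[V]^d$, giving the latter weight $t$. Every predictor's new cross-entropy is at least $1-t$ times its old one. For each fixed predictor, the new cross-entropy converges to the old one as $t\to0$. The optimal cross-entropy therefore converges, as does the data entropy.

Uniformly for $\delta\le2$, a $\delta$-optimal predictor for the mixture is thus $(\delta+o(1))$-optimal for $\mu$. Choose $t$ small enough to absorb these errors into $\varepsilon$. For $\delta>2$, (1) and (2) are trivial. This completes the proof of Theorem 3. $\square$

## C PROOF OF THE COST OF INSENSITIVITY

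### C.1 The data and an accurate predictor

Set $K=\lfloor(V/r)^{1/8}\rfloor$, $N=\lfloor V/K\rfloor$ and $n=\lfloor d/3\rfloor$. For large $V/r$, Lemma 5 gives a table with $K\Delta\le4K^{-1/4}\le1$.

Let $d-2n\ge n$ *key positions* hold one uniform token of $\mathcal A$, with first component $Y$. The other positions form $n$ pairs. Pair $j$ has an independent uniform *source* $(v_j,z_j)\in\mathcal A$ and a *check* $(1,z_j-g(v_j,Y))$.

Consider the following predictor. It predicts $u$ at every source and at the first key position, and copies the key token thereafter. It predicts a check exactly if its source and the key are visible, and uniformly on $\{1\}\times\mathbb Z_K$ otherwise.

Its conditionals are limits from a head of width five. Use two circle coordinates for $v$, two for $z$, and the indicator of $\mathcal A$. Its KL loss along an order is $\log K$ times the number of checks preceding their source or preceding all keys. A given position outside the keys precedes them all with probability at most $1/(n+1)$. Hence

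$$R_r^*\le(n/2+1)\log K. \tag{12}$$

### C.2 Mixtures of two difficult orders

Fix a width-$r$ predictor. Call a pair *hard* in an order if its check and some key position both precede its source. The source's true conditional is then $P_{Y,B}$ for a singleton $B$. Define

$$G(y)=\max\{0,\ \log K-2\log(2+K\Delta_y)\}.$$

Jensen's inequality gives $\mathbb E\,G(Y)\ge\log(K/9)$.

Under $\mu$, the square root of each one-step likelihood ratio has conditional mean at most one. At a hard source, (5) improves this to $e^{-G(Y)/2}$, and $Y$ is already visible. Successive conditioning shows that an order with at least $s$ hard pairs satisfies

$$\mathbb E_\mu\Big[\sqrt{Q^q_\pi(X)/\mu(X)}\;e^{sG(Y)/2}\Big]\le1.$$

If $P$ is the equal mixture of two such order laws, the corresponding expectation is at most two. Taking logarithms and applying Jensen's inequality gives

$$\mathrm{KL}(\mu\|P)\ge s\log(K/9)-2\log2. \tag{13}$$

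### C.3 A random tail switch

Give the positions independent uniform clocks in $[0,1]$. Let $S$ contain those with clocks at most $1/2$. Order $S$ and its complement by their clocks, obtaining $a$ and $b$. Let $a'$ and $b'$ order the same sets with keys first, checks second and sources last.

The order $ab$ is uniform and $P^+\ge Q^q_{ab}/2$. Thus

$$\mathbb E\,\mathrm{KL}(\mu\|P^+)\le R(q)+\log2. \tag{14}$$

Let $n_1$ and $n_2$ count the pairs whose check precedes their source in $ab'$ and $a'b$, respectively. In either order, a source comes first in exactly two cases:

- the source is in $S$ and its check is outside, with probability $1/4$;
- both are in the clock-ordered half and the source has the earlier clock, with probability $1/8$.

Hence $\mathbb En_1=\mathbb En_2=5n/8$. The difference $n_1-n_2$ is a sum of $n$ independent centered terms of variance $1/4$. Therefore

$$\mathbb E\min\{n_1,n_2\}\ge5n/8-\sqrt n/4.$$

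A source preceding all keys in either crossed order also precedes them in $ab$. The number $n_0$ of sources with the latter property has mean less than one. Both crossed orders have at least $\min\{n_1,n_2\}-n_0$ hard pairs.

Apply (13) to $P^-$, average, and subtract (14). For $K\ge9$ this gives

$$R(q)+\Lambda(q)\ge(5n/8-\sqrt n/4-1)\log(K/9)-3\log2.$$

Subtracting (12) leaves at least

$$(n/8-\sqrt n/4-2)\log K-(5n/8)\log9-3\log2.$$

Once $d$ and $V/r$ exceed an absolute constant, this is at least $c\,d\log(V/r)$. This proves (3).

### C.4 A compatible predictor at the matching cost

We use word classes, as in Brown et al. (1992). Partition $[V]$ into $r$ nonempty classes of size at most $\lceil V/r\rceil$. Let $\bar\mu$ be the law of the class sequence under $\mu$, and choose a full-support law $\nu$ with $\mathrm{KL}(\bar\mu\|\nu)\le\varepsilon$.

Define $P$ by drawing a class sequence from $\nu$ and then drawing each token independently and uniformly within its class. Every conditional of $P$ is positive and constant on classes. The class indicators therefore form a head of width $r$ containing all these conditionals.

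Every reveal order of the resulting predictor generates $P$, so its gap is zero. The KL chain rule gives

$$R(q)=\mathrm{KL}(\mu\|P)\le\mathrm{KL}(\bar\mu\|\nu)+d\log\lceil V/r\rceil.$$

This completes the proof of Theorem 4. $\square$
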